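# On the Non-Interference of Change Times in Multi-Stage Bayesian Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Shiryaev's change problem when the monitored process passes through several hidden stages, each of exponential duration, and is observed in white noise. We prove that if the signals of the stages are equidistant, and only then, the changes never interfere with one another: the data are exactly as informative about each change time as they would be if it were the only change. Every change time can then be located with mean square error $4\zeta(3)/\delta^2$, where $\delta$ is the relative entropy rate between two stages. This holds however many stages there are and however short they are. We also obtain in closed form the total information in the measurements, the optimal Bayesian detection delay up to a vanishing term, and limit laws of the filter.

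## 1 Introduction

A fault that develops in steps, or a dim target that crosses one pixel after another, produces a sequence of changes. Shiryaev's Bayesian quickest change detection (QCD) problem [21] treats a single change. For that problem, Ford, James and Molloy [6] found that the posterior can become certain of a change that has not occurred. This happens when the relative entropy between the pre and post change densities is below the decay rate of the prior. They called such measurements insufficiently informative, and anticipated similar behaviour in other non-ergodic detection and filtering problems. Their criterion was later extended to observed Markov chains [8].

This raises the question of how much weak measurements reveal about a non-ergodic model. The basic such model is a left-to-right Markov chain. There, the condition of [6] says that a typical stage ends before it has supplied one nat of evidence. One would expect neighbouring changes to blur together, and to become harder to locate as the stages shorten.

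Existing results do not settle this. In multiple change-point estimation, where the levels are usually unknown, a change is known to behave like an isolated one when the adjacent segments are long enough to be detected individually [2, 22, 24]. QCD with hidden stages or hidden Markov signals has been studied in [7, 9, 14, 25]. These works give structural results and asymptotic delays, with higher order constants that are defined implicitly. The related problem of tracking a diffusing target has been analysed with the directed polymer methods of statistical physics [10, 13, 16].

We show that, for equidistant signals, the expected loss of accuracy is exactly zero. Our contributions are as follows.

(i) We prove that the statistical experiment for any change time, or any block of consecutive change times, is equivalent to the experiment in which the other changes are absent. This holds for all transition rates if and only if the signals are equidistant (Theorem 4).

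(ii) We deduce the exact location error of every change time. It does not depend on the rates or on the number of stages (Theorem 5).

(iii) We characterise the signals for which the information in the measurements is a sum of explicit single-change terms. For these signals we obtain the optimal Bayesian delay in closed form, up to $o(1)$ (Theorems 6 and 7).

(iv) We give limit laws of the filter, including the exact threshold for the phenomenon of [6] in the multi-stage model (Theorem 8).

Our main tool is the Brownian analogue of Burke's theorem, due to O'Connell and Yor [18] and closely related to work of Matsumoto and Yor [15]. That theorem concerns Brownian motion with a constant drift, and hence data without a change. The new step is that an exponential sojourn joins two different stationary regimes of that theorem with no transient between them. Burke's original theorem was used to compute an information rate in [1].

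## 2 The Multi-Stage Change Problem and Its Filter

A hidden process $X_t$ passes through the stages $0,1,\dots,n$ in order. It enters stage $i$ at the change time $\nu_i$, and stage $n$ is absorbing. We observe the increments of the *record*

$$dy(t)=s_{X_t}\,dt+dw(t),$$

where $s_0,\dots,s_n\in\mathbb R^M$ are known distinct signals and $w$ is a standard Brownian motion independent of $X$. The sojourns $T_i=\nu_{i+1}-\nu_i$, $1\le i<n$, are independent with densities $f_i(u)=\lambda_ie^{-\lambda_iu}1\{u>0\}$. We put $\lambda_n=0$. The relative entropy rate between stages $i$ and $j$ is

$$\delta_{ij}=\tfrac12|s_i-s_j|^2 .$$

For $n=1$ this is the continuous time form of the Gaussian example of [6].

We use three conditions on the signals.

- **(E)** The signals are equidistant: $\delta_{ij}=\delta$ for all $i\ne j$.
- **(L)** Each signal is equidistant from all later ones: $\delta_{ij}=\delta_{i,i+1}$ for $i<j$.
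- **(P)** Each signal is equidistant from all previous ones: $\delta_{ij}=\delta_{j-1,j}$ for $i<j$.

Condition (E) is equivalent to (L) and (P) together. It holds when each stage excites its own sensor and the sensors are identical.

**The Bayesian problem.** Here the record starts at time $0$, and $T_0=\nu_1$ is an independent exponential variable of rate $\lambda_0$. We write $P_\pi$ for this law, and $P_\infty$ for the law under which $X_t=0$ for all $t$. Let $\mathcal F_t$ be the filtration of the record, and put

$$\hat X^i_t=P_\pi(X_t=i\mid\mathcal F_t),\qquad \hat s_t=\sum_i\hat X^i_ts_i .$$

Wonham's filter [23] gives

$$d\hat X^0_t=-\lambda_0\hat X^0_t\,dt+\hat X^0_t\langle s_0-\hat s_t,d\bar w_t\rangle,\qquad \hat X_0^0=1, \tag{1}$$

where $\bar w$ is the innovation Brownian motion. Shiryaev's rule for detecting $\nu_1$ is $\tau_\alpha=\inf\{t:\hat X^0_t\le\alpha\}$.

Let $\mathcal I$ be the mutual information between $(\nu_1,\dots,\nu_n)$ and the whole record. Duncan's theorem [5] gives

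$$\mathcal I=E_\pi\int_0^\infty v_t\,dt,\qquad v_t=\tfrac12\sum_i\hat X^i_t|s_i-\hat s_t|^2=\sum_{i<j}\delta_{ij}\hat X^i_t\hat X^j_t . \tag{2}$$

This is finite because $E_\pi v_t\le\max_{i,j}\delta_{ij}\,P_\pi(\nu_n>t)$.

**The location problem.** Here the record runs over all of $\mathbb R$. For $1\le k\le l\le n$, let $\mathcal E_{k,l}$ be the experiment in which $(\nu_k,\dots,\nu_l)=(t_k,\dots,t_l)$ is an unknown parameter. The remaining change times are generated by the random sojourns $T_1,\dots,T_{k-1}$ and $T_l,\dots,T_{n-1}$.

The *isolated* experiment $\mathcal E^\circ_{k,l}$ has the same parameter but no other changes. In it, stage $k-1$ occupies $(-\infty,t_k)$ and stage $l$ occupies $[t_l,\infty)$.

Define

$$\xi_{ij}(t)=\big\langle s_i-s_j,\;y(t)-\tfrac12(s_i+s_j)t\big\rangle,\qquad \ell(t_1,\dots,t_n)=\sum_{i=1}^n\xi_{i-1,i}(t_i).$$

Then $\xi_{ij}+\xi_{jr}=\xi_{ir}$. The process $\xi_{ij}$ has variance rate $2\delta_{ij}$, and its drift during stage $r$ is $\delta_{jr}-\delta_{ir}$.

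By the Cameron–Martin formula, the likelihood of $(t_1,\dots,t_n)$ is proportional to $e^{\ell}$. The likelihood in $\mathcal E_{k,l}$ is therefore proportional to

$$\Lambda_{k,l}(t_k,\dots,t_l)=\int e^{\ell(t)}\prod_{i=1}^{k-1}f_i(t_{i+1}-t_i)\prod_{i=l}^{n-1}f_i(t_{i+1}-t_i)\prod_{i\notin[k,l]}dt_i . \tag{3}$$

Adding a constant to $y$ multiplies (3) by a factor that is free of the parameter. We identify records that differ by a constant.

Finally, $\mathrm{Gam}(b)$ denotes the law with density $x^{b-1}e^{-x}/\Gamma(b)$, and $\psi=\Gamma'/\Gamma$.

## 3 The Non-Interference Phenomenon

We begin by putting the result of O'Connell and Yor in the form that we need.

**Lemma 1** (Burke property [4, 18]). *Let $\xi$ be a two-sided Brownian motion with variance rate $2\delta$ and drift $\theta$. Let $\lambda\in\mathbb R$ satisfy $b=(\lambda+\theta)/\delta>0$. Define*

$$\frac1{x(t)}=\delta\int_{-\infty}^te^{\xi(u)-\xi(t)-\lambda(t-u)}\,du,\qquad \tilde\xi=\xi-2\log x. \tag{4}$$

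*Then the increments of $\tilde\xi$ have the same law as those of $\xi$. For each $t$, the variable $x(t)$ has law $\mathrm{Gam}(b)$ and is independent of the increments of $\tilde\xi$ on $(-\infty,t]$.*

**Proof.** Let $B,C$ be independent two-sided standard Brownian motions, and let

$$r(t)=\log\int_{-\infty}^te^{B(t)-B(u)+C(t)-C(u)-b(t-u)}\,du .$$

By [18, Theorem 5], restated in [20, Lemma 3.2], the processes $B-r$ and $C-r$ have the increments of independent standard Brownian motions. Moreover, their increments up to $t$ are independent of $r(t)$. By Dufresne's identity [4], $e^{-r(t)}$ has law $\mathrm{Gam}(b)$.

Rescale time so that $\delta=1$, and take $\xi(t)=\theta t-B(t)-C(t)$. Then $x=e^{-r}$ and $\tilde\xi(t)=\theta t-(B-r)(t)-(C-r)(t)$. ∎

Now apply (4) to the record, with $\xi=\xi_{01}$, $\delta=\delta_{01}$ and $\lambda=\lambda_1$. Define the *deletion map*

$$\tilde y(t)=y(t)-\frac{s_0-s_1}{\delta_{01}}\log x(t). \tag{5}$$

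Transforms of this type appear in [3]. The map is causal and commutes with time shifts. It replaces $\xi$ by $\tilde\xi$, and it leaves the component of $y$ orthogonal to $s_0-s_1$ unchanged.

Write $\tilde\xi_{ij}$ for $\xi_{ij}$ computed from $\tilde y$. Suppose that $\delta_{0j}=\delta_{1j}$ for all $j\ge2$. Then $\langle s_0-s_j,s_0-s_1\rangle=\delta_{0j}+\delta_{01}-\delta_{1j}=\delta_{01}$, and so

$$\tilde\xi_{0j}=\xi_{0j}-\log x,\qquad \tilde\xi_{ij}=\xi_{ij}\qquad(i,j\ge2). \tag{6}$$

The next lemma shows that (5) removes stage 1 from the record and loses no information about the later change times.

**Lemma 2** (Deletion of a stage). *Let $n\ge2$, and suppose that $\delta_{0j}=\delta_{1j}$ for all $j\ge2$. Fix $(\nu_2,\dots,\nu_n)=(t_2,\dots,t_n)$, let $\nu_1=t_2-T_1$, and put $a=\lambda_1/\delta_{01}$.*

*(a) The process $\tilde y$ has the law of the record in which stage $0$ lasts until $t_2$ and is followed by stages $2,\dots,n$ at the given times.*

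*(b) For each $t\ge t_2$, the variable $x(t)$ has law $\mathrm{Gam}(a)$ and is independent of the increments of $\tilde y$ on $(-\infty,t]$.*

*(c) For all $u_2<\dots<u_n$,*

$$\int f_1(u_2-u_1)\,e^{\ell(u_1,\dots,u_n)}\,du_1=a\exp\Big\{\tilde\xi_{02}(u_2)+\sum_{i\ge3}\tilde\xi_{i-1,i}(u_i)\Big\}.$$

**Proof.** For (c), write

$$\xi_{01}(u_1)+\xi_{12}(u_2)=\xi(u_1)-\xi(u_2)+\xi_{02}(u_2).$$

By (4), integration over $u_1$ produces the factor $a/x(u_2)$. Now use (6).

For (a) and (b), shift time so that $t_2=0$, and write $\delta=\delta_{01}$. The signals $s_0$ and $s_1$ have the same projection orthogonal to $s_0-s_1$. That component of $y$ is therefore independent of $\xi$, and it already has the required law. It remains to study $\xi$.

The drift of $\xi$ is $\delta$ before $-T_1$, is $-\delta$ on $(-T_1,0)$, and is $\delta_{1j}-\delta_{0j}=0$ afterwards. For (a), we must show that $\tilde\xi$ is a Brownian motion with drift $\delta$ before time $0$ and drift $0$ after it.

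*Before time $0$.* Let $P$ be the law of the increments of $\xi$ on $(-\infty,0]$. Let $Q$ be their law when the drift is $\delta$ throughout. Changing the drift to $-\delta$ on $(u,0)$ has likelihood ratio $e^{\xi(u)-\xi(0)}$. Averaging over $u=-T_1$ gives

$$\frac{dP}{dQ}=\int_{-\infty}^0\lambda_1e^{\lambda_1u}e^{\xi(u)-\xi(0)}\,du=\frac a{x(0)} .$$

Under $Q$, Lemma 1 applies with $\theta=\delta$. Thus $x(0)$ has law $\mathrm{Gam}(a+1)$ and is independent of the past increments of $\tilde\xi$, which are Brownian with drift $\delta$.

The density $dP/dQ$ depends on $x(0)$ alone. Under $P$, the past increments of $\tilde\xi$ therefore keep their law and remain independent of $x(0)$. The law of $x(0)$ becomes $\mathrm{Gam}(a)$, because

$$\frac ax\cdot\frac{x^{a}e^{-x}}{\Gamma(a+1)}=\frac{x^{a-1}e^{-x}}{\Gamma(a)}. \tag{7}$$

*After time $0$.* For $t\ge0$,

$$\frac1{x(t)}=\frac{e^{\xi(0)-\xi(t)-\lambda_1t}}{x(0)}+\delta\int_0^te^{\xi(u)-\xi(t)-\lambda_1(t-u)}\,du .$$

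So $\big(x(t),\tilde\xi(t)-\tilde\xi(0)\big)_{t\ge0}$ is a function of $x(0)$ and the future increments of $\xi$. In particular, it is independent of the increments of $\tilde\xi$ before time $0$.

The future increments of $\xi$ are driftless and independent of $x(0)\sim\mathrm{Gam}(a)$. This is exactly their joint law in Lemma 1 with $\theta=0$. That lemma shows that $\tilde\xi$ is a driftless Brownian motion on $[0,\infty)$. It also shows that $x(t)\sim\mathrm{Gam}(a)$ is independent of the increments of $\tilde\xi$ on $[0,t]$. This proves (a) and (b). ∎

**Definition 3** (Equivalence). An experiment is *equivalent* to another with the same parameter set if it has a sufficient statistic whose law, for every parameter value, is the law of the observation in the other.

Equivalent experiments have the same attainable risks in every decision problem. They also have the same total variation distances between parameter values and, for every prior, the same mutual information. We can now state the main result.

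**Theorem 4** (Non-interference). *For $n\ge2$ the following are equivalent.*

*(a) The signals satisfy (E).*

*(b) For all rates $\lambda_1,\dots,\lambda_{n-1}>0$ and all $k\le l$, the experiment $\mathcal E_{k,l}$ is equivalent to $\mathcal E^\circ_{k,l}$.*

*Under (L) alone, $\mathcal E_{1,1}$ is equivalent to $\mathcal E^\circ_{1,1}$. This remains true when $\nu_1\ge0$ and the record is observed only on $[0,\infty)$.*

**Proof.** *(a) implies (b).* If $k\ge2$, then in $\mathcal E_{k,l}$ the sojourn $T_1$ is independent of $\nu_2,\dots,\nu_n$. Apply Lemma 2 conditionally on these times. By part (a) of the lemma, $\tilde y$ is a record from the same experiment with stage 1 deleted. By part (c), the likelihood (3) is proportional to the likelihood of this smaller experiment evaluated at $\tilde y$. The factorisation theorem shows that $\tilde y$ is sufficient. Repeating this step deletes stages $1,\dots,k-1$.

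The map $y(t)\mapsto-y(-t)$ reverses the order of the stages and preserves the law of the noise. The same argument in reversed time therefore deletes stages $n-1,\dots,l$.

We are left with an isolated experiment whose signals are $s_0,s_k,\dots,s_{l-1},s_n$. By (E), an isometry $s\mapsto Os+c$ carries these to $s_{k-1},s_k,\dots,s_l$. The invertible map $y(t)\mapsto Oy(t)+ct$ then produces $\mathcal E^\circ_{k,l}$.

*The statement under (L).* For $k=l=1$ only the reversed deletions are used, and (L) supplies their hypothesis at every step. The remaining signals are $s_0$ and $s_n$, and $\delta_{0n}=\delta_{01}$. The reversed maps use only future increments, so the construction can be carried out on $[0,\infty)$.

*(b) implies (a).* Fix $i<k\le j$. Let $\Delta$ be the total variation distance between the laws for $\nu_k=0$ and $\nu_k=1$ in $\mathcal E_{k,k}$. Let $\lambda_r\to\infty$ for $i<r<j$. Also let $\lambda_i\to0$ if $i\ge1$, and $\lambda_j\to0$ if $j<n$.

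Setting $T_r=0$ for $i<r<j$ moves each change time by at most $\sum_{i<r<j}T_r$. This alters the signal by an amount whose $L^2$ norm tends to zero in probability. Hence it alters each law by $o(1)$ in total variation.

After this modification, condition on $T_i>1$ when $\nu_k=1$, and on $T_j>1$ when $\nu_k=0$. No conditioning is needed for stage $0$ or stage $n$. These events have probability $1-o(1)$.

By lack of memory, the two conditioned records have the same law outside $[0,1]$. On $[0,1]$ their signals are the constants $s_i$ and $s_j$, and their increments there are independent of the rest. Hence

$$\Delta\to2\Phi\big(\sqrt{\delta_{ij}/2}\big)-1,$$

where $\Phi$ is the standard normal distribution function.

By (b), $\Delta=2\Phi(\sqrt{\delta_{k-1,k}/2})-1$ for all rates. Thus $\delta_{ij}=\delta_{k-1,k}$ whenever $i<k\le j$. Taking $(i,j)=(0,n)$ shows that every $\delta_{k-1,k}$ equals $\delta_{0n}$, and (E) follows. ∎

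To turn Theorem 4 into an error formula, consider the posterior mean for a flat prior,

$$\hat\nu_k=\frac{\int t\,\Lambda_{k,k}(t)\,dt}{\int\Lambda_{k,k}(t)\,dt}.$$

In the isolated experiment this is Pitman's estimator, which is minimax for squared error [11]. For a two-sided standard Brownian motion $W$, Rubin and Song [19] proved that

$$E\left[\left(\frac{\int u\,e^{W(u)-|u|/2}\,du}{\int e^{W(u)-|u|/2}\,du}\right)^{2}\right]=16\zeta(3). \tag{8}$$

**Theorem 5** (Location error). *Assume (E).*

*(a) For all $n$, $k$ and all rates, the process $u\mapsto\log\big(\Lambda_{k,k}(\nu_k+u)/\Lambda_{k,k}(\nu_k)\big)$ has the law of $\sqrt{2\delta}\,W(u)-\delta|u|$. The estimator $\hat\nu_k$ is minimax in $\mathcal E_{k,k}$, and*

$$E(\hat\nu_k-\nu_k)^2=\frac{4\zeta(3)}{\delta^2}.$$

*(b) In the Bayesian problem, $R_k=E_\pi\operatorname{Var}(\nu_k\mid\mathcal F_\infty)$ is at most $4\zeta(3)/\delta^2$. If $\lambda_0=\dots=\lambda_{n-1}=\lambda$, then $R_k\to4\zeta(3)/\delta^2$ as $k\to\infty$, uniformly in $n\ge k$, for every fixed $\lambda>0$.*

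**Proof.** (a) By the proof of Theorem 4, $\Lambda_{k,k}$ is proportional to the likelihood of an isolated change at $\nu_k$. Its logarithm has variance rate $2\delta$, with drift $\delta$ before $\nu_k$ and $-\delta$ after it. Rescale time by $2\delta$ and use (8). Minimaxity carries over by equivalence.

(b) Call a function of the change times and the record *invariant* if it is unchanged when both are shifted together in time. The noise has stationary increments, so an invariant function has the same law whichever change time is fixed. It also has this law when $\nu_1$ is random and independent of the later sojourns and the noise.

The error $\hat\nu_k-\nu_k$ is invariant. Under $P_\pi$ we can simulate a stage $0$ record for negative times and then use $\hat\nu_k$. This proves the upper bound.

For the limit, work with the two-sided record. Give $\nu_1$ Lebesgue measure as its prior, and restrict the resulting joint measure to $\{\hat\nu_1\in[0,1]\}$. Since $\hat\nu_1-\nu_1$ is invariant, this gives a probability $\mathbb P$ under which invariant functions keep their laws. The restriction depends only on $y$. So the conditional density of $\nu=(\nu_1,\dots,\nu_n)$ given $y$ is

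$$q(t)\propto1\{t_1<\dots<t_n\}\,e^{\ell(t)-\lambda(t_n-t_1)}. \tag{9}$$

Let $g(\nu_1)=\mathbb E[\nu_k\mid y,\nu_1]$. This is the Bayes estimator for the problem that starts in stage 1 at the known time $\nu_1$. In that problem $\nu_k$ is the $(k-1)$th of $n-1$ changes. The error of $g$ is invariant, so the law of total variance gives

$$R_{k-1}=\frac{4\zeta(3)}{\delta^2}-V,\qquad V=\mathbb E\operatorname{Var}\big(g(\nu_1)\mid y\big).$$

Let $\nu'$ be a second, conditionally independent sample from (9). Then

$$V=\tfrac12\,\mathbb E\big[(\nu_k-\nu_k')\big(g(\nu_1)-g(\nu_1')\big)\big]. \tag{10}$$

We now use path switching, as in [12]. Let

$$A_j=\{\max(\nu_j,\nu_j')<\min(\nu_{j+1},\nu'_{j+1})\}$$

be the event that the two samples are in stage $j$ at a common time. Let $N$ be the event that none of $A_1,\dots,A_{k-1}$ occurs.

Outside $N$, take the first $j$ for which $A_j$ occurs, and exchange the coordinates $j+1,\dots,n$ of the two samples. Apart from the ordering constraint, (9) is a product of functions of single coordinates. The exchange is therefore a measure preserving involution, and it reverses the sign of the integrand in (10). So only $N$ contributes to (10).

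Since $\mathbb E(g(\nu_1)-g(\nu_1'))^2=2V$, the Cauchy–Schwarz inequality gives

$$V\le\tfrac12\,\mathbb E\big[(\nu_k-\nu_k')^2\,1_N\big].$$

By (a), $\nu_k-\nu_k'$ has a fixed square integrable law. It is thus enough to show that $\mathbb P(N)\to0$.

Let $p_j$ be the conditional probability of $A_j$ given $y$ and the first $j$ coordinates of both samples. The density (9) is Markov in the index. Hence $p_j$ is determined by $\nu_j$, $\nu_j'$ and the posterior density of $(\nu_j,\nu_{j+1})$. It is strictly positive and is unchanged by a common time shift. By Theorem 4 applied to $\mathcal E_{j,j+1}$, its law depends on neither $j$ nor $n$.

Since $(1-p)e^p\le1$, the products $\prod_{j\le r}1_{A_j^c}e^{p_j}$ form a supermartingale. Hence $\mathbb E[1_N\exp(\sum_{j<k}p_j)]\le1$. By Markov's inequality, the probability that more than half of $p_1,\dots,p_{k-1}$ lie below $\varepsilon$ is at most $2\mathbb P(p_1<\varepsilon)$. Therefore

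$$\mathbb P(N)\le2\,\mathbb P(p_1<\varepsilon)+e^{-\varepsilon(k-1)/2}.$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

Shortening the stages has two opposing effects. Each stage is harder to see, but the change times are tied more closely together, so that more distant stages help to locate $\nu_k$. Theorems 4 and 5 show that these effects cancel exactly.

## 4 Information, Detection Delay and Posterior Collapse

We now return to the Bayesian problem. Define

$$\iota(a)=\psi(1+a)-\log a .$$

This function is analytic on $(0,\infty)$, and $\iota(a)\sim1/(2a)$ as $a\to\infty$.

**Theorem 6** (Additivity of information). *The identity*

$$\mathcal I=\sum_{i=0}^{n-1}\iota\big(\lambda_i/\delta_{i,i+1}\big) \tag{11}$$

*holds for all rates if and only if the signals satisfy (L).*

**Proof.** First let $n=1$. Put $a=\lambda_0/\delta_{01}$ and $\xi=\xi_{01}$, with $\xi(0)=0$. Let $Q$ be the law of the record when the signal is $s_1$ from time $0$.

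Given $\nu_1$, the log density of the record relative to $Q$ is $\xi(\nu_1)$. Its mean under $P_\pi$ is $1/a$. The unconditional density is

$$\lambda_0\int_0^\infty e^{\xi(u)-\lambda_0u}\,du=\frac ax .$$

Under $Q$, Dufresne's identity gives $x\sim\mathrm{Gam}(a+1)$. By (7), $x\sim\mathrm{Gam}(a)$ under $P_\pi$. Hence $\mathcal I=1/a-\log a+\psi(a)=\iota(a)$.

For general $n$, the chain rule gives

$$\mathcal I=\sum_{i=0}^{n-1} I(\nu_{i+1};y\mid\nu_1,\dots,\nu_i).$$

Given $\nu_1,\dots,\nu_i$, the record before $\nu_i$ is independent of everything that follows. The record after $\nu_i$ is that of a Bayesian problem with stages $i,\dots,n$. Under (L), the last statement of Theorem 4 shows that the $i$th term is the information in a single change. This proves (11).

Conversely, assume (11) for all rates. Multiplying the rates by $c$ is the same, after rescaling time, as dividing the signals by $\sqrt c$. In the rescaled problem, $\hat X^i_t$ tends in probability to the prior probability $p^i_t=P_\pi(X_t=i)$ as $c\to\infty$. Put $K_{ij}=\int_0^\infty p^i_tp^j_t\,dt$. Multiplying (11) by $c$, and using (2) with dominated convergence, we obtain

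$$\sum_{i<j}\delta_{ij}K_{ij}=\sum_{i<n}\frac{\delta_{i,i+1}}{2\lambda_i}.$$

Since $\lambda_ip^i_t$ is the derivative of $\sum_{j>i}p^j_t$, we have $\sum_{j>i}K_{ij}=1/(2\lambda_i)$. Hence, for all rates,

$$\sum_{i<j}(\delta_{ij}-\delta_{i,i+1})K_{ij}=0. \tag{12}$$

Now send some of the rates to infinity and keep the others fixed. Then $K_{ij}\to0$ if stage $i$ or stage $j$ is among those shortened. Otherwise $K_{ij}$ stays bounded away from zero, by Fatou's lemma.

Keeping only $\lambda_i$ fixed in (12) gives $\delta_{in}=\delta_{i,i+1}$ for every $i<n$. Keeping only $\lambda_i$ and $\lambda_j$ fixed then gives $\delta_{ij}=\delta_{i,i+1}$. ∎

The next theorem shows that $\mathcal I$ determines the constant term of the optimal delay. For a stopping time $\tau$, write $\mathrm{ADD}(\tau)=E_\pi(\tau-\nu_1)^+$ and $\mathrm{PFA}(\tau)=P_\pi(\tau<\nu_1)$.

**Theorem 7** (Optimal delay). *For arbitrary signals and rates, as $\alpha\to0$,*

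$$\inf_{\mathrm{PFA}(\tau)\le\alpha}\mathrm{ADD}(\tau)=\frac{\log(1/\alpha)-1+\mathcal I+\sum_{i=1}^{n-1}(\delta_{0n}-\delta_{0i})/\lambda_i}{\delta_{0n}+\lambda_0}+o(1).$$

*Shiryaev's rule $\tau_\alpha$ attains this expansion. Under (L) it becomes*

$$\frac{\log(1/\alpha)-1+\sum_{i=0}^{n-1}\iota(\lambda_i/\delta_{i,i+1})}{\delta_{01}+\lambda_0}+o(1). \tag{13}$$

**Proof.** We may assume that $E_\pi\tau<\infty$, since otherwise the delay is infinite. Apply Itô's formula to $\log\hat X^0_t$ using (1). The stochastic integral has a bounded integrand, so it has mean zero at $\tau$. Thus

$$E_\pi[-\log\hat X^0_\tau]=\lambda_0E_\pi\tau+\tfrac12E_\pi\int_0^\tau|s_0-\hat s_t|^2dt. \tag{14}$$

We have $\frac12|s_0-\hat s_t|^2=E_\pi[\delta_{0,X_t}\mid\mathcal F_t]-v_t$. Optional stopping of the martingale $1\{\nu_1\le t\}-\lambda_0(t\wedge\nu_1)$ gives $\lambda_0E_\pi(\tau\wedge\nu_1)=1-\mathrm{PFA}(\tau)$.

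Put $h(0)=0$, and $h(i)=\delta_{0n}-\delta_{0i}$ for $i\ge1$. Then (14) becomes the exact identity

$$(\delta_{0n}+\lambda_0)\,\mathrm{ADD}(\tau)=E_\pi[-\log\hat X^0_\tau]-1+\mathrm{PFA}(\tau)+E_\pi\int_0^\tau\big(v_t+h(X_t)\big)dt. \tag{15}$$

Since $E_\pi\hat X^0_\tau=\mathrm{PFA}(\tau)\le\alpha$, Jensen's inequality bounds the first term on the right below by $\log(1/\alpha)$. Shiryaev's rule gives equality. Indeed, (14) applied to $\tau_\alpha\wedge t$ shows that $\tau_\alpha$ is integrable, and continuity gives $\hat X^0_{\tau_\alpha}=\alpha$.

For each fixed $t$,

$$\alpha\ge E_\pi\Big[1\{\tau\le t\}\min_{u\le t}\hat X^0_u\Big],$$

and the minimum is almost surely positive. So $P_\pi(\tau\le t)\to0$ as $\alpha\to0$, uniformly over the admissible rules.

Since $E_\pi\int_0^\infty(v_t+|h(X_t)|)\,dt<\infty$, the last term of (15) converges uniformly to $\mathcal I+\sum_{i=1}^{n-1}h(i)/\lambda_i$. This proves the expansion. Under (L) we have $h=0$, and Theorem 6 gives (13). ∎

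We next describe the filter itself. Under (P), write $\delta_j=\delta_{j-1,j}$ and define

$$z_j(t)=\frac{\lambda_{j-1}\hat X^{j-1}_t}{\delta_j\hat X^j_t},\qquad b_j=1+\frac{\lambda_j-\lambda_0}{\delta_j},\qquad 1\le j\le n .$$

The ratios $z_j$ determine the posterior. Parts (a) and (b) below need only Lemma 1, and product laws like that in (a) are known [17, 18]. Part (c) concerns a chain that really moves, and it needs Lemma 2.

**Theorem 8** (Law of the posterior). *Assume (P).*

*(a) Suppose that $\lambda_0<\min_{j\ge1}(\delta_j+\lambda_j)$. Under $P_\infty$, as $t\to\infty$, the vector $(z_j(t))_j$ converges in law to independent $\mathrm{Gam}(b_j)$ variables.*

*(b) Otherwise, $\hat X^0_t\to0$ in $P_\infty$-probability.*

*(c) Fix $0\le k<n$. Under $P_\pi$, as $\lambda_0\to0$, the vector $(z_j(\nu_{k+1}))_j$ converges in law to independent gamma variables. Their shapes are $\lambda_j/\delta_j$ for $j\le k$, and $1+\lambda_j/\delta_j$ for $j>k$.*

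**Proof.** Put $\mu_j=\lambda_j-\lambda_0$. Bayes' formula gives $\hat X^j_t/\hat X^0_t=\lambda_0\cdots\lambda_{j-1}G_j(t)$, where $G_0=1$ and

$$G_j(t)=\int_0^tG_{j-1}(u)\,e^{\xi_{0j}(u)-\xi_{0j}(t)-\mu_j(t-u)}\,du. \tag{16}$$

Thus $z_j=G_{j-1}/(\delta_jG_j)$.

Extend the record to negative times with signal $s_0$. Define $\bar G_j$ by (16) with all lower limits replaced by $-\infty$, and put $x_j=\bar G_{j-1}/(\delta_j\bar G_j)$. Then $x_j$ is given by (4) with $\delta=\delta_j$, $\lambda=\mu_j$ and

$$\xi=\xi_{0j}-\sum_{i<j}\log x_i .$$

Let $y^{(0)}=y$ and $y^{(j)}=y^{(j-1)}-\delta_j^{-1}(s_0-s_j)\log x_j$. By (P) and (6), the process $\xi$ above is $\xi_{0j}$ computed from $y^{(j-1)}$. So $x_1,\dots,x_n$ are the variables produced by successive deletion maps with parameters $\mu_j$.

(a) Under $P_\infty$ the signal is always $s_0$. By Lemma 1 with $\theta=\delta_j$, each deletion map preserves this law. Moreover, $x_j(0)\sim\mathrm{Gam}(b_j)$ is independent of the past increments of $y^{(j)}$. Those increments determine $x_{j+1}(0),\dots,x_n(0)$, so the variables $x_j(0)$ are independent.

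By a time shift, $(G_j(t))_j$ has the law of the same iterated integrals taken over $[-t,0]$. These increase to $(\bar G_j(0))_j$, which proves (a).

(b) Let $j$ be the first index with $b_j\le0$. The preceding argument applies to the first $j-1$ maps. Then $\bar G_j(0)/\bar G_{j-1}(0)$ is the integral over $(0,\infty)$ of the exponential of a Brownian motion with drift $-\delta_jb_j\ge0$. This integral is almost surely infinite. Hence $\hat X^j_t/\hat X^0_t\to\infty$ in probability.

(c) Shift time so that $\nu_{k+1}=0$, and write $T_0=Z/\lambda_0$ with $Z$ a standard exponential variable. Compare $G_j(0)$ with $\bar G_j(0)$ computed for $\mu_i=\lambda_i$. In terms of the earliest integration variable $t_1$, their integrands differ by the factor

$$e^{-\lambda_0t_1}1\{t_1>\nu_1-T_0\}.$$

This factor is at most $e^{Z+\lambda_0|\nu_1|}$, and it tends to one. By dominated convergence, it is enough to show that the variables $x_j(0)$ have the stated law when $\mu_i=\lambda_i$.

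For $j=1,\dots,k$ in turn, apply Lemma 2 to $y^{(j-1)}$, conditionally on $\nu_{j+1},\dots,\nu_n$. It shows that $x_j(0)\sim\mathrm{Gam}(\lambda_j/\delta_j)$ is independent of the past increments of $y^{(j)}$. The conditional law of $x_j(0)$ does not depend on the conditioning, so the independence also holds unconditionally.

The record $y^{(k)}$ has signal $s_0$ on all of $(-\infty,0)$. The argument for (a) then gives the remaining shapes $1+\lambda_j/\delta_j$ and their independence. ∎

For $n=1$, the collapse condition $\lambda_0\ge\delta_{01}$ is the continuous time counterpart of the condition in [6], with the critical case included. For $n>1$, a weak intermediate stage can cause collapse even when $\delta_{0n}>\lambda_0$.

## 5 Example: A Dim Target Crossing a Line of Pixels

A target that occupies one of several identical pixels in each stage satisfies (E). Unequal gains or optical blur break this condition. The following comparison shows that the errors are still bounded uniformly in the rates and in the number of pixels.

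**Proposition 9.** *Suppose that $0<\delta_-\le\delta_+$ and that*

$$\delta_-|u|^2\le\Big|\sum_iu_is_i\Big|^2\le\delta_+|u|^2\quad\text{whenever }\sum_iu_i=0 .$$

*Then, for all $k$ and all rates, the minimax mean square error in $\mathcal E_{k,k}$ lies between $4\zeta(3)/\delta_+^2$ and $4\zeta(3)/\delta_-^2$. Also,*

$$\sum_{i<n}\iota(\lambda_i/\delta_-)\le\mathcal I\le\sum_{i<n}\iota(\lambda_i/\delta_+).$$

**Proof.** Suppose that $|\sum_i u_is_i'|\le|\sum_i u_is_i|$ for all $u$ with zero sum. Then $s_i'=As_i+c$ for some matrix $A$ of norm at most one. With an independent Brownian motion $w'$, the process

$$Ay(t)+ct+(\mathrm{Id}-AA^{\top})^{1/2}w'(t)$$

is a record with the same change times and with signals $s_i'$. So the signals $s_i$ give no larger risk, and no less information, than the signals $s_i'$.

Signals satisfying (E) have $|\sum_i u_is_i|^2=\delta|u|^2$ for all such $u$. Compare the given signals with equidistant ones having $\delta=\delta_-$ and $\delta=\delta_+$, and apply Theorems 5 and 6. ∎

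For instance, let $e_i$ be orthonormal vectors and take $s_i=(m/\sqrt2)(e_i+\epsilon e_{i-1}+\epsilon e_{i+1})$ with $0\le\epsilon<1/2$. The proposition then holds with $\delta_\pm=(1\pm2\epsilon)^2m^2/2$ for every $n$.

Now take $\epsilon=0$ and $\lambda_1=\dots=\lambda_{n-1}=\lambda$, and put $a=\lambda/\delta$. In the limit law of Theorem 8(c), at the moment when the target leaves pixel $k$,

$$E\sqrt{\hat X^j/\hat X^k}=\left(\frac{\Gamma(a+\frac12)}{\sqrt a\,\Gamma(a)}\right)^{|j-k|},\qquad 1\le j,k<n .$$

The base is below one for every $a$, by Jensen's inequality. The filter's relative weights therefore decay geometrically away from the true pixel at every signal strength. This agrees with the absence of a tracking transition in one dimension predicted in [13].

**Numerical values.** We evaluate the formulas at the parameters used in [6]. Every transition rate is $\lambda=\log(1/0.95)$, so the mean sojourn is $19.5$, and $\delta=m^2/2$.

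| | $m=0.23$ | $m=0.40$ |
|---|---|---|
| $a=\lambda/\delta$ | 1.94 | 0.64 |
| Posterior collapses under $P_\infty$ | yes | no |
| Information per change, $\iota(a)$ | 0.236 | 0.605 |
| Added delay per intermediate stage in (13) | 3.0 | 4.6 |
| Limit of the location error $\sqrt{R_k}$ | 82.9 | 27.4 |

Without measurements, the root mean square error for $\nu_k$ is $19.5\sqrt k$. With measurements it stays bounded on both sides of the collapse threshold.

## 6 Discussion

The posterior collapse found in [6] persists in multi-stage models, as its authors anticipated. It is a property of the filter under $P_\infty$. Under (E), the information (11) and the delay constant in (13) are analytic across the collapse threshold, and the minimax location error does not involve the rates at all. The threshold therefore does not mark a loss of the ability to locate changes that do occur.

Our results assume white Gaussian noise, exponential sojourns, and known signals and rates. We do not claim the exact identities for sampled Gaussian data. Theorem 7 is asymptotic in $\alpha$, and it does not identify the optimal rule at a fixed false alarm probability. Proposition 9 requires affinely independent signals, so it excludes scalar measurements with many levels. Whether a location error independent of the rates emerges there, in the limit of short stages, remains open.
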